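# RAFT: Accelerated First-Order Minimization of Separable Bregman Objectives with Non-Negative Matrices, without Relative Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petra, Schnörr, Becker and Lenzen proved the rate $O(k^{-1})$ for a Bregman gradient method applied to $f(x)=B_\phi(Ax,b)$, under a condition now called relative smoothness. We drop this condition and improve the rate, provided that $A$ is non-negative, $\phi$ is separable, and the feasible set is a box in the non-negative orthant. In $\tilde O(k)$ sweeps over the entries of $A$, a deterministic method finds a feasible point of value at most
$$\min_x \tfrac12\big[f((1+\tfrac1k)x)+f((1-\tfrac1k)x)\big]+\varepsilon .$$
Here $\tilde O$ hides a factor polylogarithmic in the problem parameters, including $1/\varepsilon$ and a local Lipschitz constant, and scalar subproblems are assumed to be solved exactly. The error depends only on the behaviour of $\phi$ near the solution. It is $O(k^{-2})+\varepsilon$ for every separable $\phi$ that is $C^2$ on the open orthant, and the bound also covers non-differentiable objectives. An anisotropic total variation term may be added if its proximal step is available.

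**Key words:** Bregman distance, non-negative linear systems, acceleration, area convexity, total variation, convergence rates

## 1 Introduction

**Overview.** In tomography and non-negative compressed sensing, a signal is recovered from measurements $b\approx Ax$ by solving
$$\min_{x\in X} f(x),\qquad f(x)=B_\phi(Ax,b), \tag{1}$$
where the Bregman distance $B_\phi$ reflects the noise model. Petra et al. [19, Thm. 2] studied (1) under the assumption that a second kernel $\varphi$ satisfies
$$B_\phi(Ax,Ax')\le c\,B_\varphi(x,x'),\qquad x,x'\in X. \tag{2}$$
They showed that $k$ Bregman gradient steps leave an error of at most $cB_\varphi(x^*,x^0)/k$. Their principal example is the SMART iteration for $f(x)=KL(Ax,b)$ with $A\ge0$, on the orthant or on a box. They conjectured that the rate $O(k^{-2})$ is attainable for it.

Condition (2) was later developed as relative smoothness [4, 15]. The following is known about faster rates.

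1. The rate $O(k^{-1})$ is optimal for Bregman methods on the class of all relatively smooth functions [12]. Up to a logarithm, it is optimal in high dimension for all gradient-oracle methods, even when $\varphi$ is the entropy [1].
2. Accelerated Bregman methods need a triangle scaling property, or give rates that depend on quantities observed during the run [13, 21, 24]. The uniform scaling exponent of $KL$ gives no acceleration, and the rate $O(k^{-2})$ could not be certified for SMART in [20].
3. For particular objectives, non-negativity of $A$ gives rates independent of its conditioning. Examples are packing and covering programs [2, 10, 25], fair packing [8, 9] and non-negative least squares [11].

By the first item, a better theorem has to use more than gradients of $f$. We use the separability of $\phi$ and the sign of $A$. Both are present in the applications of [19].

**Contribution and Organization.** Let $A\ge0$, let $\phi$ be separable and let $X\subset\mathbb R^n_+$ be a box. We show that $\tilde O(k)$ sweeps over $A$ give, up to $\varepsilon$, the accuracy one would have from knowing the solution up to a factor $1\pm1/k$ (Theorem 1). Neither (2) nor differentiability is assumed, and one algorithm serves all such $\phi$.

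Section 2.1 introduces the error measure. Section 2.2 describes the method, which we call the *Radially Accurate First-order Technique (RAFT)*, and section 2.3 proves the theorem. Sections 2.4 and 2.5 derive explicit rates. In particular, the rate conjectured in [19] is attained up to logarithms, although not by the F-SMART iterations proposed there. Section 3 gives a lower bound for local methods, and section 4 discusses limitations.

Several tools are borrowed. The outer iteration is Nesterov's dual extrapolation [18] with Sherman's area-convexity analysis [22]; see also [5, 14]. The kernel is a smooth variant of the Bellman function of Nazarov and Treil [16]. Replacing the entropy by a power close to one goes back to [17]. The inner iteration is a generalized conditional gradient step [3], similar to price adjustment in markets [7]. Its analysis adapts the comparison principle for submodular problems [6, 23]. The auxiliary variables of section 2.2 resemble those of facility-location programs [25].

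**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\operatorname{sgn}0=1$. Inequalities and powers of vectors are componentwise. The smallest and largest entries of $u$ are $u_{\min}$ and $u_{\max}$. For a convex function $g$ of one variable,
$$g^{[e]}(y)=\tfrac12\big(g(y+e)+g(y-e)\big).$$
This is convex in $y$ and non-decreasing in $e\ge0$, and it equals $g$ if $g$ is affine.

## 2 RAFT

### 2.1 Motivation: The Radial Gap

We consider
$$\min_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^m g_i\big((Ax)_i\big)+\psi(x),\qquad \psi(x)=\sum_{j,j'}c_{jj'}(x_j-x_{j'})_+ . \tag{3}$$

**Assumption B:**

(a) $X=[l,u]$ with $0\le l\le u$ and $u\in\mathbb R^n_{++}$.

(b) $A\in\mathbb R_+^{m\times n}$ has no zero row, and $c_{jj'}\ge0$.

(c) Each $g_i:(0,\infty)\to[0,\infty)$ is convex, and $g_i(0)\in[0,\infty]$ is its limit at $0$.

Problem (1) with $\phi(y)=\sum_i\phi_i(y_i)$ is the case $g_i=B_{\phi_i}(\cdot,b_i)$ and $\psi=0$. Symmetric weights $c_{jj'}$ give the anisotropic total variation. The orthant is covered once an upper bound $u$ on a minimizer is known.

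The function $F$ is defined on all of $\mathbb R^n_+$. For $0<\delta\le\frac12$ put
$$F_\delta(x)=\tfrac12\big[F((1+\delta)x)+F((1-\delta)x)\big].$$
Since $\psi$ is positively homogeneous, for $F(x)<\infty$ and $y=Ax$ we have
$$F_\delta(x)-F(x)=\sum_i\Big(g_i^{[\delta y_i]}(y_i)-g_i(y_i)\Big). \tag{4}$$
We call (4) the *radial gap*. It is a second difference, so it has order $\delta^2$ for smooth $g_i$, even at a constrained minimizer with non-zero gradient. It also stays small when $g_i''$ is unbounded at $0$, because small measurements are perturbed only slightly.

### 2.2 A Lifted Dual Extrapolation Method

Fix an integer $k\ge2$ and $\varepsilon>0$, and put $\delta=1/k$ and $a=Au$. Choose

- $\tau\in(0,\frac12]$ with $\tau F_{1/2}(u)\le\varepsilon/2$;
- $K>0$ such that each $g_i$ is $K$-Lipschitz on $I_i=[\tau a_i/2,\,2a_i]$.

Both exist under Assumption B. We work on the smaller box $X'=(1-\tau)X+\tau u$. For $x\in X'$ we have $(1\pm\delta)(Ax)_i\in I_i$.

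**Lifting.** The sizes of the entries of $Ax^*$ are unknown, so we split every row into copies of known size. On $I_i$,
$$g_i(y)=\beta_i+\beta_i'y+\int(t-y)_+\,d\mu_i(t),$$
where the measure $\mu_i\ge0$ is the second derivative of $g_i$ on the interior of $I_i$. Its mass is at most $2K$. Let $J=\lceil\log_2(4/\tau)\rceil$, and for $r\in[J]$ define
$$t_{ir}=2^{2-r}a_i,\qquad g_{ir}(y)=\int_{(t_{ir}/2,\;t_{ir}]}(t-y)_+\,d\mu_i(t),\quad y\in\mathbb R .$$
These intervals cover the interior of $I_i$, and $t_{ir}\ge\tau a_i/2$. Each $g_{ir}$ is convex, non-increasing and $2K$-Lipschitz. It vanishes on $[t_{ir},\infty)$ and is affine on $(-\infty,t_{ir}/2]$.

Introduce a variable $z_{irj}$ for every $r\in[J]$ and every pair with $A_{ij}>0$. The lifted problem is
$$\min_{x\in X',\ 0\le z_{irj}\le x_j}\ \psi(x)+\sum_i\big(\beta_i+\beta_i'(Ax)_i\big)+\sum_{i,r}g_{ir}\Big(\sum_jA_{ij}z_{irj}\Big). \tag{5}$$

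To normalize it, index the $\bar m=mJ$ new rows by $\nu=(i,r)$ and set
$$w=\frac{(x,z)}{u_{\max}},\qquad (Mw)_\nu=\frac{\sum_jA_{ij}z_{irj}}{16\,t_{ir}},\qquad S=128K\|a\|_\infty,\qquad G_\nu(y)=\frac{g_{ir}(16t_{ir}y)}S .$$
After division by $S$, problem (5) reads
$$\min_{w\in W}P(w),\qquad P(w)=\Theta(w)+\sum_\nu G_\nu\big((Mw)_\nu\big).$$
The set $W$ is a box in the unit cube, intersected with order constraints between coordinates. The function $\Theta$ is affine plus a non-negative combination of positive parts of coordinate differences. Each $G_\nu$ is $\frac12$-Lipschitz. The matrix $M\ge0$ has positive row sums, each at most $u_{\max}/(8\tau u_{\min})$. We write $P^{[e]}$ for $P$ with each $G_\nu$ replaced by $G_\nu^{[e]}$.

**Parameters.** Let $L\ge2$ be the smallest integer with
$$2^L\ge\max\Big\{\frac{u_{\max}}{\tau u_{\min}},\ \bar m,\ \frac{10\,\bar mS}{\varepsilon}\Big\}. \tag{6}$$
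Put
$$\alpha=\frac1L,\qquad\theta=2^{-L},\qquad\eta=\frac\delta{768},\qquad\kappa=\frac1{12\sqrt L},\qquad T=\Big\lceil\frac{192L^{3/2}}\eta\Big\rceil,$$
and $E=2L+1$, $\gamma=1/(48E^4)$. By (6), $\theta M\mathbb 1\le\frac18$.

**Saddle function and kernel.** Let $\chi_\nu$ be the convex conjugate of $G_\nu^{[\eta]}$. The latter function is affine near $\pm\infty$. Hence $\chi_\nu$ is continuous on its domain, which is a compact interval $V_\nu\subset[-\frac12,\frac12]$. Put $V=\prod_\nu V_\nu$. For $q=(w,v)$ and $q'=(w',v')$ in $W\times V$, define
$$\mathcal L(w,v)=\Theta(w)+\langle v,Mw\rangle-\sum_\nu\chi_\nu(v_\nu),\qquad \Delta(q,q')=\mathcal L(w,v')-\mathcal L(w',v).$$
The function $\Delta$ is antisymmetric and convex in its first argument.

Given a centre $v^\circ\in V$, the kernel is
$$\Phi(w,v)=\sum_\nu\rho\big(s_\nu(w),\,v_\nu-v_\nu^\circ\big),\qquad s(w)=M(w+\theta\mathbb 1)^{1+\alpha}, \tag{7}$$
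where, for scalars $s>0$ and $v$,
$$\rho(s,v)=3L\,p^{1+\alpha}+s^2p^{1-\alpha},\qquad p=(v^2+s^{2L})^{1/2}. \tag{8}$$

**Iteration.** A *stage* with centre $v^\circ$ starts from $\Psi_0=\Phi$ and computes, for $t=0,\dots,T-1$,
$$\tilde q^t\approx\operatorname{argmin}\Psi_t,\qquad q^t\approx\operatorname{argmin}\big\{\Psi_t+2\kappa\Delta(\cdot,\tilde q^t)\big\},\qquad\Psi_{t+1}=\Psi_t+\kappa\Delta(\cdot,q^t). \tag{9}$$
Both minimizations are over $W\times V$, to within $\varepsilon_0=\kappa\theta/2$ in value. The stage returns the average $(\bar w,\bar v)$ of the points $q^t$.

RAFT runs $L+1$ stages. The first centre is any point of $V$, and each later centre is the preceding $\bar v$. The output $\hat x\in X'$ is the $x$-part of $u_{\max}\bar w$ from the last stage.

**Sweeps.** Every function minimized in (9) has the form
$$\Psi(w,v)=\tilde\Theta(w)+\sum_\nu\Big[\tilde\chi_\nu(v_\nu)+\rho\big(s_\nu(w),v_\nu-v^\circ_\nu\big)\Big], \tag{10}$$
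where $\tilde\Theta$ and $\tilde\chi_\nu$ are non-negative multiples of $\Theta$ and $\chi_\nu$ plus affine terms. We minimize it by repeating the following *sweep*, which updates a vector $\lambda>0$:
$$w\in\operatorname{argmin}_{W}\ \tilde\Theta+\langle\lambda,s(\cdot)\rangle, \tag{11a}$$
$$v_\nu=\operatorname{argmin}_{V_\nu}\ \tilde\chi_\nu+\rho\big(s_\nu(w),\,\cdot-v_\nu^\circ\big), \tag{11b}$$
$$\lambda_\nu^+=(1-\gamma)\lambda_\nu+\gamma\,\partial_s\rho\big(s_\nu(w),v_\nu-v_\nu^\circ\big). \tag{11c}$$
To initialize, solve (11b) with $2^L$ in place of $s_\nu(w)$ and set $\lambda_\nu=\partial_s\rho(2^L,v_\nu-v_\nu^\circ)$.

*Remark 1.* Step (11b) consists of $\bar m$ scalar convex problems. In (11a), the terms containing $z_{irj}$ equal $A_{ij}$ times a function of $z_{irj}$ that does not depend on $j$. Hence $z_{irj}=\min\{x_j,\vartheta_{ir}\}$, with thresholds $\vartheta_{ir}$ given in closed form. What remains is a separable convex function of $x$ plus a multiple of $\psi$.

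If $\psi=0$, its derivative in $x_j$ is piecewise affine in $(x_j/u_{\max}+\theta)^\alpha$, with break points at the thresholds. Step (11a) then takes $O(J\operatorname{nnz}(A)+n)$ operations after the thresholds are sorted. If $\psi\ne0$, it is a total variation proximal step with a separable convex fidelity, cf. [6]. We assume that (11a) and (11b) are solved exactly.

### 2.3 Convergence and Convergence Rates

The first two lemmas are proved in the Appendix. Inequality (12) takes over the role of (2), and it holds by construction.

**Lemma 1.** *For all $q=(w,v)$ and $q'=(w',v')$ in $W\times V$,*
$$\sum_\nu|v_\nu-v_\nu'|\,\big|(Mw-Mw')_\nu\big|\le2\sqrt L\;B_\Phi(q,q'). \tag{12}$$
*If $Mw\le\frac18$, then $\Phi(w,v)\le8L\big(\|v-v^\circ\|_1+\bar m\theta\big)$.*

**Lemma 2.** *After $O(L^6)$ sweeps, the pair $(w,v)$ in (11) minimizes (10) to within $\varepsilon_0$.*

The next lemma follows Sherman's argument [22].

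**Lemma 3.** *For all $(w,v)\in W\times V$ with $Mw\le\frac18$, the output of a stage satisfies*
$$\mathcal L(\bar w,v)-\mathcal L(w,\bar v)\le\frac\eta2\|v-v^\circ\|_1+\bar m\theta. \tag{13}$$

*Proof.* For three points $q_1,q_2,q_3$ with mean $q_0$, let
$$\mathcal A=\Delta(q_1,q_2)+\Delta(q_2,q_3)+\Delta(q_3,q_1).$$
The terms $\Theta$ and $\chi_\nu$ cancel, and the rest is invariant under a common translation. Writing $q_h-q_0=(w^h,v^h)$, we get
$$\mathcal A=3\big(\langle v^2,Mw^1\rangle-\langle v^1,Mw^2\rangle\big).$$
For real numbers with $y_1+y_2+y_3=e_1+e_2+e_3=0$ and $\pi_h=y_he_h$,
$$(y_1e_2-y_2e_1)^2=(\pi_3-\pi_1-\pi_2)^2-4\pi_1\pi_2\le\big(|\pi_1|+|\pi_2|+|\pi_3|\big)^2 .$$
Apply this in every row, and use (12) and the convexity of $\Psi_t-\Phi$. This gives
$$2\kappa|\mathcal A|\le\sum_hB_\Phi(q_h,q_0)=\sum_h\Phi(q_h)-3\Phi(q_0)\le\sum_h\Psi_t(q_h)-3\min\Psi_t. \tag{14}$$

Take $(q_1,q_2,q_3)=(q,q^t,\tilde q^t)$ with $q$ arbitrary. Then $\Delta(q,q^t)=\mathcal A+\Delta(q,\tilde q^t)-\Delta(q^t,\tilde q^t)$. The choice of $q^t$, inequality (14) and the choice of $\tilde q^t$ give in turn
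$$\begin{aligned}\Psi_{t+1}(q)&\ge\tfrac12\big(\Psi_t(q)+\Psi_t(q^t)-\varepsilon_0\big)-\kappa|\mathcal A|\\&\ge\tfrac12\big(3\min\Psi_t-\Psi_t(\tilde q^t)-\varepsilon_0\big)\ \ge\ \min\Psi_t-\varepsilon_0 .\end{aligned}$$
Since $\Phi\ge0$, it follows that $\Psi_T\ge-T\varepsilon_0$. Antisymmetry and convexity of $\Delta$ now yield
$$\Delta\big((\bar w,\bar v),q\big)\le\frac1T\sum_t\Delta(q^t,q)\le\frac{\Phi(q)}{\kappa T}+\frac\theta2 .$$
The claim follows from Lemma 1 and $8L/(\kappa T)\le\eta/2$. □

For $x\in X'$, let $w(x)\in W$ be the point with
$$z_{irj}=x_j\min\{1,\ 2t_{ir}/(Ax)_i\}.$$

**Lemma 4.** *Every $w=(x,z)/u_{\max}\in W$ satisfies $F(x)\le S\,P(w)$. For every $x\in X'$,*
$$Mw(x)\le\tfrac18,\qquad S\,P(w(x))=F(x),\qquad S\,P^{[12\eta]}(w(x))\le F_\delta(x).$$

*Proof.* The first claim holds because $g_{ir}$ is non-increasing and $\sum_jA_{ij}z_{irj}\le(Ax)_i$.

Let $y=Ax$. At $w(x)$, the argument of $g_{ir}$ is $y_{ir}=\min\{y_i,2t_{ir}\}$. This gives $Mw(x)\le\frac18$. It also gives $g_{ir}(y_{ir})=g_{ir}(y_i)$, and hence the equality.

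For the hinge $g(y)=(t-y)_+$ we have $g^{[e]}(y)-g(y)=\frac12(e-|t-y|)_+$. A shift of $12\eta=\delta/64$ in the argument of $G_\nu$ is a shift of $\delta t_{ir}/4$ in that of $g_{ir}$. By (4), it therefore suffices to show
$$\big(\delta t_{ir}/4-|t-y_{ir}|\big)_+\le\big(\delta y_i-|t-y_i|\big)_+\qquad\text{for }t\in(t_{ir}/2,\,t_{ir}].$$
If the left side is positive, then $t_{ir}/4<y_{ir}<2t_{ir}$. Thus $y_{ir}=y_i$ and $\delta t_{ir}/4\le\delta y_i$, as required. □

We can now state the main result.

**Theorem 1.** *Let Assumption B hold, let $k\ge2$ and $\varepsilon>0$, and choose $\tau$ and $K$ as in section 2.2. With (11a) and (11b) solved exactly, the following holds.*

*(a) RAFT performs $O(kL^9)$ sweeps, where*
$$L=O\Big(\log\Big[\frac{m\,u_{\max}}{\tau\,u_{\min}}\Big(1+\frac{K\|Au\|_\infty}\varepsilon\Big)\Big]\Big)$$
*and the implied constants are absolute.*

*(b) Its output $\hat x\in X$ satisfies*
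$$F(\hat x)\le\min_{x\in X}\ \tfrac12\Big[F\big((1+\tfrac1k)x\big)+F\big((1-\tfrac1k)x\big)\Big]+\varepsilon. \tag{15}$$

*Proof.* (a) There are $L+1$ stages, each with $2T=O(kL^{3/2})$ subproblems. Apply Lemma 2 and (6).

(b) By Lemma 4, $P$ has a minimizer $w^*$ with $Mw^*\le\frac18$, namely the lift of a minimizer of $F$ on $X'$. Put $P^*=P(w^*)$. The $G_\nu$ are finite and convex, so the optimality condition provides $v_\nu^*\in\partial G_\nu((Mw^*)_\nu)$ with
$$R(w):=\Theta(w)-\Theta(w^*)+\langle v^*,M(w-w^*)\rangle\ge0\qquad\text{on }W .$$
Define
$$h_\nu(y)=G_\nu(y)-G_\nu\big((Mw^*)_\nu\big)-v_\nu^*\big(y-(Mw^*)_\nu\big)\ge0 .$$
With $y=Mw$, we have for all $e\ge0$
$$P^{[e]}(w)-P^*=R(w)+\sum_\nu h_\nu^{[e]}(y_\nu), \tag{16}$$
and, by the definition of the conjugate,
$$\mathcal L(w,v)-P^*=R(w)+\sum_\nu\inf_{y'\in\mathbb R}\Big[h_\nu^{[\eta]}(y')+(v_\nu-v_\nu^*)(y_\nu-y')\Big]. \tag{17}$$

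Fix $x'\in X'$ and put
$$\tilde w=\tfrac56w^*+\tfrac16w(x'),\qquad\mathcal E=P^{[2\eta]}(\tilde w)-P^*\ge0 .$$
Then $M\tilde w\le\frac18$. By convexity of $\Theta$ and the $G_\nu$,
$$6\,\mathcal E\le P^{[12\eta]}(w(x'))-P^*. \tag{18}$$
We now bound the two terms on the left of (13) for one stage.

*Upper bound.* Since $h_\nu$ is convex and non-negative,
$$h_\nu^{[\eta]}(y\pm\eta)=\tfrac12h_\nu(y\pm2\eta)+\tfrac12h_\nu(y)\le\tfrac32h_\nu^{[2\eta]}(y).$$
In (17) at $(\tilde w,\bar v)$, choose $y'=y_\nu+\eta\operatorname{sgn}(\bar v_\nu-v_\nu^*)$. Together with (16), this gives
$$\mathcal L(\tilde w,\bar v)-P^*\le\tfrac32\mathcal E-\eta\|\bar v-v^*\|_1. \tag{19}$$

*Lower bound.* Let $\bar y=M\bar w$. Pick $\sigma_\nu\in\partial h_\nu(\bar y_\nu)$ and set $v=v^*+\sigma/2$. For every $y'$,
$$h_\nu^{[\eta]}(y')\ge\tfrac12h_\nu(y'+\eta\operatorname{sgn}\sigma_\nu)\ge\tfrac12h_\nu(\bar y_\nu)+\tfrac12\sigma_\nu(y'-\bar y_\nu)+\tfrac\eta2|\sigma_\nu| .$$
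So the infima in (17) at $(\bar w,v)$ are finite, which means $v\in V$, and
$$\mathcal L(\bar w,v)-P^*\ge\tfrac12\big(P(\bar w)-P^*\big)+\eta\|v-v^*\|_1. \tag{20}$$

*Contraction.* Insert (19) and (20) into (13), and use $\|v-v^\circ\|_1\le\|v-v^*\|_1+\|v^\circ-v^*\|_1$. With $C=\frac32\mathcal E+\bar m\theta$, we obtain
$$\tfrac12\big(P(\bar w)-P^*\big)+\eta\|\bar v-v^*\|_1\le C+\frac\eta2\|v^\circ-v^*\|_1. \tag{21}$$
The first centre satisfies $\eta\|v^\circ-v^*\|_1\le\bar m$. Applying (21) $L$ times shows that the last centre satisfies $\eta\|v^\circ-v^*\|_1\le2C+\bar m\theta$. For the last stage, (21) therefore gives
$$P(\bar w)-P^*\le4C+\bar m\theta=6\,\mathcal E+5\bar m\theta .$$
By (18), Lemma 4 and (6), we conclude that $F(\hat x)\le F_\delta(x')+\varepsilon/2$.

Finally, for $x\in X$ take $x'=(1-\tau)x+\tau u$. The function $F_\delta$ is convex and non-negative, so
$$F_\delta(x')\le F_\delta(x)+\tau F_{1/2}(u)\le F_\delta(x)+\varepsilon/2 .$$
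This proves (15). □

### 2.4 Application: Bregman Objectives

Let $x^*$ minimize $F$ on $X$. Put $y^*=Ax^*$ and
$$e_k=F(\hat x)-F(x^*)-\varepsilon .$$
By Theorem 1, $e_k$ is at most the radial gap (4) at $x^*$ with $\delta=1/k$. The system $Ax=b$ need not be consistent, and $x^*$ may lie on the boundary of $X$.

**Proposition 1.** *Under the assumptions of Theorem 1, the following holds.*

*(a) If every $g_i$ is $C^2$ on $(0,\infty)$, then*
$$e_k\le\frac1{2k^2}\sum_{i:\,y_i^*>0}(y_i^*)^2\max_{|t-y_i^*|\le y_i^*/k}g_i''(t).$$

*(b) If $f(x)=\sum_ig_i((Ax)_i)$ and $\varphi$ are finite on $\mathbb R^n_+$ and $c\varphi-f$ is convex there, then*
$$e_k\le\frac c2\Big[\varphi\big((1+\tfrac1k)x^*\big)+\varphi\big((1-\tfrac1k)x^*\big)-2\varphi(x^*)\Big].$$

*(c) If $F(x)=KL(Ax,b)+\psi(x)$ with $b>0$, then $e_k\le\|y^*\|_1/k^2$. If moreover $l=0$, then $e_k\le\|b\|_1/k^2$.*

*Proof.* Rows with $y_i^*=0$ contribute nothing to (4), so (a) is Taylor's formula. Part (b) holds because second differences of $c\varphi-f$ are non-negative.

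In (c), the radial gap equals
$$\tfrac12\big[(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big]\,\|y^*\|_1\le\delta^2\|y^*\|_1 .$$
If $l=0$, the derivative of $t\mapsto F(tx^*)$ at $t=1$ is non-positive. Hence
$$0\ge\sum_iy_i^*\log(y_i^*/b_i)+\psi(x^*)\ge\|y^*\|_1-\|b\|_1 .\qquad\square$$

The hypothesis in (b) is the convexity form of (2), cf. [4]. The bound holds for all admissible pairs $(c,\varphi)$ at once, and the algorithm needs none of them.

Part (c) covers the objectives of SMART and bounded-SMART. On the orthant with $\mathbb 1^\top A=\mathbb 1^\top$, the same argument gives $\|x^*\|_1\le\|b\|_1$, so we may take $u=\|b\|_1\mathbb 1$. The choice $\varepsilon=\|b\|_1/k^2$ then yields
$$F(\hat x)-\min_{\mathbb R^n_+}F\le\frac{2\|b\|_1}{k^2},$$
compared with the order $k^{-1}$ in [19, Prop. 1].

### 2.5 Poisson Noise, Least Squares and $\ell_p$-Regression

The following losses are handled by the same algorithm, with or without $\psi$.

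| Loss | $g_i(y)$ | Bound on $e_k$ |
|---|---|---|
| Poisson likelihood | $KL(b_i,y)$ | $\lVert b\rVert_1/k^2$ |
| Itakura–Saito | $y/b_i-\log(y/b_i)-1$ | $m/k^2$ |
| Power kernel $\phi_i''(y)=y^{\beta-2}$, $\beta>0$ | $B_{\phi_i}(y,b_i)$ | $2^{\lvert\beta-2\rvert-1}\sum_i(y_i^*)^\beta/k^2$ |
| Least squares | $\frac12(y-b_i)^2$ | $\lVert y^*\rVert_2^2/(2k^2)$ |
| $\ell_p$-regression, $1\le p\le2$ | $\lvert y-b_i\rvert^p$ | $\lVert y^*\rVert_p^p/k^p$ |

The first two rows follow from (4) and $-\frac12\log(1-\delta^2)\le\delta^2$. The next two follow from Proposition 1(a). The last follows from $|d+e|^p+|d-e|^p\le2|d|^p+2|e|^p$. For least squares on the orthant, a bound of this type is already given in [11].

For all these losses, and for $KL(Ax,b)$, the slope of $g_i$ grows at most polynomially at $0$. With $\varepsilon$ of the order of the stated bound, $L$ is therefore logarithmic in $k$, the dimensions and the magnitudes of the data.

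## 3 Towards Optimality: A Lower Bound for Local Methods

Call a method *local* if $g_i$ is initially known only to row $i$, and each round passes information only between rows and columns joined by a non-zero entry of $A$. For $\psi=0$ and fixed scalar parameters, RAFT is local and uses $O(1)$ rounds per sweep. The usual path construction shows that its dependence on $k$ is optimal in this class, up to logarithms.

**Proposition 2.** *Let $n\ge2$, $k=8n$ and $\varepsilon=1/k$. There are two least squares problems satisfying Assumption B, with the same $A$ and $X$, such that no deterministic local method achieves (15) on both within $k/8$ rounds.*

*Proof.* Take $X=[0,4]^n$ and the equations
$$x_1=b_1,\qquad x_{j-1}+x_j=4\quad(2\le j\le n),$$
with $b_1\in\{1,3\}$. Both systems are solvable in $X$, and their solutions differ by $2$ in the last coordinate.

After $n$ rounds, the output $\hat x_n$ does not depend on $b_1$. For one of the systems, therefore, $\|A\hat x-b\|_1\ge|\hat x_n-x_n^*|\ge1$, and hence $F(\hat x)\ge1/(2n)$. The right side of (15) is at most $\|b\|_2^2/(2k^2)+\varepsilon\le1/(4n)$. □

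## 4 Discussion

Theorem 1 removes condition (2) and differentiability from [19, Thm. 2], and for smooth $\phi$ it doubles the exponent of the rate up to logarithms. In exchange, it requires $A\ge0$, a separable $\phi$ and a box, whereas [19] allows general kernels and convex sets. The lower bounds of [1, 12] do not apply, because RAFT uses the individual $g_i$ and the entries of $A$.

The bound (15) does not involve a starting point. If a very good $x^0$ is available, $cB_\varphi(x^*,x^0)/k$ can be smaller for moderate $k$. The factor $L^9$ and the numerical constants are large. The result is a complexity bound, and we report no experiments.

## 5 Conclusion and Further Work

For non-negative matrices and box constraints, one first-order method minimizes every separable Bregman objective to within its radial gap at scale $1/k$, plus $\varepsilon$, in $\tilde O(k)$ sweeps. It remains to reduce the logarithmic overhead and to find a single-loop method with the same guarantee. Whether the F-SMART iterations of [19] have the rate $O(k^{-2})$ is not decided here.

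## Appendix

### Properties of the kernel

**Lemma 5.** *For $s>0$ and $v\in\mathbb R$, the function (8) satisfies*
$$\nabla^2\rho\succeq\operatorname{Diag}(0,\,p^{\alpha-1}),\qquad\partial_s\rho\ge2s\,p^{1-\alpha},\qquad s\,\partial_s^2\rho\le E\,\partial_s\rho .$$

*Proof.* The function $p=\|(v,s^L)\|_2$ is smooth and convex, and $s\le p^\alpha$. Write $\rho=H(s,p)+Lp^{1+\alpha}$ with $H(s,p)=2Lp^{1+\alpha}+s^2p^{1-\alpha}$. Where $s\le p^\alpha$,
$$H_{ss}=2p^{1-\alpha},\qquad0\le H_{sp}=2(1-\alpha)sp^{-\alpha}\le2,$$
$$H_{pp}=2(1+\alpha)p^{\alpha-1}-\alpha(1-\alpha)s^2p^{-1-\alpha}\ge2p^{\alpha-1}.$$
So $\nabla^2H\succeq0$ there. Since $H_p>0$, the chain rule shows that $H(s,p(s,v))$ is convex.

The Hessian of $\|\cdot\|_2^{1+\alpha}$ at a point of norm $p$ is at least $\alpha p^{\alpha-1}I$. This function increases in its second argument when that argument is positive, and $s^L$ is convex. Hence the Hessian of $Lp^{1+\alpha}$ in $(s,v)$ is at least $\operatorname{Diag}(0,p^{\alpha-1})$. This proves the first claim.

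Differentiation gives
$$\partial_s\rho=3L(L+1)\,s^{2L-1}p^{\alpha-1}+2s\,p^{1-\alpha}+(L-1)\,s^{2L+1}p^{-1-\alpha},$$
which proves the second claim. Since $0\le s\,\partial_s\log p\le L$, applying $s\,\partial_s\log$ to the three positive terms gives at most $2L-1$, $L$ and $2L+1$. This proves the third. □

### Proof of Lemma 1

Let $\xi=w+\theta\mathbb 1$, so that $\theta\le\xi\le2$ and $\xi^{1-\alpha}\le4\xi^{1+\alpha}$. Along a direction $(d,e)$, the second derivative of $s_\nu$ satisfies
$$\ddot s_\nu\ge\alpha\sum_jM_{\nu j}\xi_j^{\alpha-1}d_j^2 .$$
By the Cauchy–Schwarz inequality, $(Md)_\nu^2\le4L\,s_\nu\ddot s_\nu$. By Lemma 5, the second derivative of the $\nu$-th term of $\Phi$ is at least
$$p^{\alpha-1}e_\nu^2+2p^{1-\alpha}s_\nu\ddot s_\nu\ \ge\ p^{\alpha-1}e_\nu^2+\frac{p^{1-\alpha}(Md)_\nu^2}{2L}\ \ge\ \frac{|e_\nu|\,|(Md)_\nu|}{\sqrt L}.$$
Integrating twice along the segment from $q'$ to $q$ gives (12).

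If $Mw\le\frac18$, then $s(w)\le2M\xi\le\frac12$. In row $\nu$ this gives $p\le|v_\nu-v_\nu^\circ|+\theta\le2$. Therefore $\rho\le(3L+1)p^{1+\alpha}\le8Lp$, and summing over $\nu$ completes the proof. □

### A comparison principle

**Lemma 6.** *Let $w$ and $w'$ solve (11a) for $\lambda>0$ and $\lambda'>0$. If $\lambda'\ge\lambda/\beta$ with $\beta\ge1$, then $s(w')\le\beta^{L+1}s(w)$.*

*Proof.* Put $\xi=w+\theta\mathbb 1$, $\xi'=w'+\theta\mathbb 1$ and $e=(\xi'-\beta^L\xi)_+$. We claim that for small $t>0$ the points $w+te$ and $w'-te$ lie in $W$, and
$$\tilde\Theta(w+te)+\tilde\Theta(w'-te)\le\tilde\Theta(w)+\tilde\Theta(w'). \tag{22}$$
The affine terms cancel. The box constraints are preserved because $e_j>0$ implies $w_j<w_j'$.

Consider a term $(w_j-w_{j'})_+$ or a constraint $w_j\le w_{j'}$. Put $d=w_j-w_{j'}$, $d'=w'_j-w'_{j'}$ and $\bar e=e_j-e_{j'}$. The perturbation changes $d$ to $d+t\bar e$ and $d'$ to $d'-t\bar e$. If $\bar e>0$, then $d'>\beta^Ld$, and there are two cases.

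- If $d<0$, then $d+t\bar e<0$ for small $t$, while $d'$ decreases. Neither positive part increases, and the constraint is preserved.
- If $d\ge0$, then $d'>0$, which cannot occur for a constraint. For small $t$, the two positive parts change by $t\bar e$ and $-t\bar e$.

If $\bar e<0$, then $d'<\beta^Ld$, and the same argument applies with $d$ and $d'$ exchanged. This proves the claim.

Let $\omega=M^\top\lambda$ and $\omega'=M^\top\lambda'$. Add the optimality inequalities for $w$ and $w'$, use (22), divide by $t$ and let $t\downarrow0$. This gives
$$\sum_je_j\big(\omega_j\xi_j^\alpha-\omega_j'(\xi_j')^\alpha\big)\ge0 .$$
Zero columns of $M$ contribute nothing. A non-zero column with $e_j>0$ contributes a negative term, because $(\xi_j')^\alpha>\beta\xi_j^\alpha$ and $\omega_j'\ge\omega_j/\beta>0$. Hence $\xi_j'\le\beta^L\xi_j$ for all non-zero columns, and $s(w')\le\beta^{L(1+\alpha)}s(w)$. □

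### Proof of Lemma 2

*Step 1: the column function.* By Lemma 6 with $\beta=1$, the vector $s(w)$ in (11a) depends only on $\lambda$. Call it $\mathsf s(\lambda)$. It is a supergradient of the concave function
$$d(\lambda)=\min_{w\in W}\ \tilde\Theta(w)+\langle\lambda,s(w)\rangle .$$
Lemma 6 also gives
$$\|\log\mathsf s(\lambda')-\log\mathsf s(\lambda)\|_\infty\le(L+1)\,\|\log\lambda'-\log\lambda\|_\infty .$$
Thus $\mathsf s$ is locally Lipschitz and equals $\nabla d$. Almost everywhere, its Jacobian $H$ exists, is symmetric, and satisfies $\sum_{\nu'}|H_{\nu\nu'}|\lambda_{\nu'}\le(L+1)\mathsf s_\nu$. The inequality $2|e_\nu e_{\nu'}|\le e_\nu^2\lambda_{\nu'}/\lambda_\nu+e_{\nu'}^2\lambda_\nu/\lambda_{\nu'}$ then gives
$$|\langle e,He\rangle|\le(L+1)\sum_\nu\mathsf s_\nu e_\nu^2/\lambda_\nu .$$
Consequently, for $\lambda>0$ and $\lambda+e>0$,
$$d(\lambda+e)\ge d(\lambda)+\langle\mathsf s(\lambda),e\rangle-(L+1)\int_0^1(1-t)\sum_\nu\frac{\mathsf s_\nu(\lambda+te)}{\lambda_\nu+te_\nu}\,e_\nu^2\,dt .$$
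For fixed $e$, this holds for almost every $\lambda$ by Fubini's theorem, and then for every $\lambda$ by continuity.

If $e\ge-\gamma\lambda$, Lemma 6 bounds the quotient in the integral by $(1-\gamma)^{-L-2}\mathsf s_\nu(\lambda)/\lambda_\nu\le2\,\mathsf s_\nu(\lambda)/\lambda_\nu$. In that case
$$d(\lambda+e)\ge d(\lambda)+\langle\mathsf s(\lambda),e\rangle-E\sum_\nu\mathsf s_\nu(\lambda)\,e_\nu^2/\lambda_\nu. \tag{23}$$

*Step 2: the row functions.* For $s>0$ let
$$Q_\nu(s)=\min_{v\in V_\nu}\ \tilde\chi_\nu(v)+\rho(s,v-v_\nu^\circ).$$
This function is convex by Lemma 5. It is also locally semiconcave, being a minimum of functions with locally uniformly bounded second derivatives. So $Q_\nu'$ exists and is locally Lipschitz.

The function of $s$ attached to the minimizing $v$ touches $Q_\nu$ from above. Hence $Q_\nu'=\partial_s\rho>0$, and almost everywhere $Q_\nu''\le\partial_s^2\rho\le EQ_\nu'/s$. Integration gives
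$$Q_\nu'(s)\le Q_\nu'(\beta s)\le\beta^EQ_\nu'(s),\qquad\beta\ge1. \tag{24}$$

*Step 3: an invariant.* In a given sweep, write $s=\mathsf s(\lambda)$ and $\sigma_\nu=Q_\nu'(s_\nu)$, so that $\lambda^+=(1-\gamma)\lambda+\gamma\sigma$. We claim that
$$\sigma\le3E^2\lambda \tag{25}$$
in every sweep. Initially $\lambda_\nu=Q_\nu'(2^L)$ and $s\le4M\mathbb 1\le2^L$, so $\sigma\le\lambda$.

Suppose (25) holds. Since $\lambda^+\ge(1-\gamma)\lambda$, Lemma 6 and (24) give
$$\sigma^+\le(1-\gamma)^{-E^2}\sigma\le(1+2\gamma E^2)\,\sigma .$$
On the other hand, $3E^2\lambda^+\ge(1-\gamma+3\gamma E^2)\sigma\ge(1+2\gamma E^2)\sigma$. This proves (25) for the next sweep.

*Step 4: a duality gap.* For the analysis, we maintain affine minorants $\ell_\nu\le Q_\nu$ of slope $\lambda_\nu$. Initially $\ell_\nu$ is the tangent at $2^L$. A sweep replaces it by $(1-\gamma)\ell_\nu$ plus $\gamma$ times the tangent at $s_\nu$. Put
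$$D=d(\lambda)+\sum_\nu\ell_\nu(0),\qquad\Gamma=\sum_\nu\Gamma_\nu,\qquad\Gamma_\nu=Q_\nu(s_\nu)-\ell_\nu(s_\nu).$$
Then $D\le\min\Psi$, and the current pair satisfies $\Psi(w,v)=D+\Gamma$.

For $|r|\le1/(2E)$, inequality (24) gives $|Q_\nu'((1+r)s_\nu)-\sigma_\nu|\le2E|r|\sigma_\nu$. Use $\ell_\nu\le Q_\nu$ at $(1+r)s_\nu$, the convexity of $Q_\nu$, and (25). This gives
$$\Gamma_\nu\ge\big(\lambda_\nu-Q_\nu'((1+r)s_\nu)\big)\,rs_\nu\ge s_\nu\big[(\lambda_\nu-\sigma_\nu)r-6E^3\lambda_\nu r^2\big].$$
The choice $r=(\lambda_\nu-\sigma_\nu)/(12E^3\lambda_\nu)$ is admissible by (25), and yields
$$\Gamma_\nu\ge\frac{s_\nu(\sigma_\nu-\lambda_\nu)^2}{24E^3\lambda_\nu}. \tag{26}$$

*Step 5: linear convergence.* Apply (23) with $e=\gamma(\sigma-\lambda)$, and then (26):
$$D^+\ge D+\gamma\Gamma-E\gamma^2\sum_\nu\frac{s_\nu(\sigma_\nu-\lambda_\nu)^2}{\lambda_\nu}\ge D+\gamma\Gamma-24E^4\gamma^2\Gamma=D+\frac\gamma2\Gamma .$$
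Since $\Gamma\ge\min\Psi-D$, the difference $\min\Psi-D$ shrinks by the factor $1-\gamma/2$ in each sweep. Since $D^+\le\min\Psi$, we also have $\Gamma\le\frac2\gamma(\min\Psi-D)$. After $N$ sweeps, therefore,
$$\Psi(w,v)-\min\Psi\le\Gamma\le\frac2\gamma\Big(1-\frac\gamma2\Big)^{N-1}\Gamma^{(1)},$$
where $\Gamma^{(1)}$ is the gap in the first sweep.

Each $Q_\nu$ is increasing, so $\Gamma^{(1)}\le2^L\sum_\nu Q_\nu'(2^L)$. This is at most $2^{O(L^2)}$, by the formula for $\partial_s\rho$, the bound $|v_\nu-v_\nu^\circ|\le1$ and $\bar m\le2^L$. As $1/\gamma=O(L^4)$ and $\log(1/\varepsilon_0)=O(L)$, a number $N=O(L^6)$ of sweeps suffices. □
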